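# Maximal $L^p$-Regularity for Sectorial Nonlinear Flows and Mann Iterations That Are Nonexpansive in $L^1$ and $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Lamberton's maximal regularity inequality and Stein's analyticity estimate for symmetric contraction semigroups to nonlinear operators. Let $A$ be a maximal monotone operator in real $L^2$ which has a zero, is a subdifferential or, more generally, sectorial, and has resolvents that are nonexpansive in $L^1$ and $L^\infty$. Then the solution of $u'+Au\ni g$ starting at a zero of $A$ satisfies the space-time estimate $\|u'\|_p\le C\|g\|_p$ for every $1<p<\infty$, and an estimate of weak type $(1,1)$. The constants depend only on $p$ and the sector constant. The result covers the parabolic $r$-Laplace equation and obstacle problems. For mappings of the corresponding class with a fixed point, we deduce that the Mann iteration with parameters bounded away from $0$ and $1$ has residual $O(1/n)$ in $L^p$. For general systems of variational inequalities built from such mappings, we bound the residuals of hybrid and relaxed Mann iterations in terms of the viscosity terms.

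## 1. Introduction

Let $(\Omega,m)$ be a $\sigma$-finite measure space. All functions are real. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$ and $\|\cdot\|_p$ for the $L^p$ norm, which may be infinite. Let $K\ge1$. We use the following terminology.

(i) A mapping $T:L^2\to L^2$ is *$(1,\infty)$-nonexpansive* if $\|Tx-Ty\|_r\le\|x-y\|_r$ for all $x,y\in L^2$ and $r=1,\infty$.

(ii) A monotone, possibly multivalued, operator $A$ in $L^2$ is *$K$-sectorial* if
$$\langle\eta-\xi,v-x\rangle\le K\big(\langle\eta-\xi,y-x\rangle+\langle\zeta-\xi,v-x\rangle\big)\tag{1}$$
whenever $\xi\in Ax$, $\eta\in Ay$, and $\zeta\in Av$.

(iii) $A$ is *$K$-admissible* if it is maximal monotone and $K$-sectorial, and every resolvent $R_\sigma=(I+\sigma A)^{-1}$, $\sigma>0$, is $(1,\infty)$-nonexpansive.

For $K=1$, inequality (1) is 3-cyclic monotonicity, so it holds for all subdifferentials of convex functions. With a suitable $K$ it holds for every angle-bounded operator in the sense of Brézis and Browder [1].

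Let $C$ be a closed convex subset of a smooth Banach space with duality mapping $J$. The general system of variational inequalities [2, 3] asks for $x^*,y^*\in C$ with
$$\begin{aligned}\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle&\ge0,\\ \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle&\ge0,\qquad\forall x\in C.\end{aligned}\tag{2}$$
If $\Pi_C$ is a sunny nonexpansive retraction onto $C$, then (2) is the fixed point problem for
$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2).\tag{3}$$
Countably many further variational inequalities, with operators $A_i$, are encoded by $G_i=\Pi_C(I-\nu_iA_i)$ and the $W$-mappings [4]
$$U_{n,n+1}=I,\qquad U_{n,i}=\rho_iG_iU_{n,i+1}+(1-\rho_i)I,\qquad W_n=U_{n,0},\tag{4}$$
where $0\le i\le n$ and $0<\rho_i\le b<1$.

Ceng, Al-Mazrooei, Abdou, and Latif [5] studied the hybrid and relaxed Mann iterations
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)(\beta_nx_n+\gamma_nW_nx_n+\delta_nS_nGx_n),\tag{5}$$
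$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nx_n+\delta_nS_nGx_n,\tag{6}$$
where $f$ is a contraction and the $S_n$ are nonexpansive. Under their hypotheses, in a uniformly convex and 2-uniformly smooth space, (5) converges strongly to a distinguished common solution exactly when $\alpha_n(f(x_n)-x_n)\to0$. Without 2-uniform smoothness they treat related schemes for strongly accretive operators. Their criterion raises a quantitative question: does the size of $\alpha_n(f(x_n)-x_n)$ control the size of the residual?

For a general nonexpansive mapping with a fixed point, the Mann iteration has residual $O(n^{-1/2})$ [6, 7]; error terms are treated in [8]. A specially tuned viscosity term gives $O(1/n)$ [9]. Products of linear orthogonal projections have residual $O(1/n)$ without such a term [10], while the rate obtained in [11] for intersecting convex sets is $o(n^{-1/2})$. In continuous time, our question is that of *maximal regularity* for
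$$u'+Au\ni g\quad\text{on }(0,\tau),\qquad u(0)=x.\tag{7}$$
Put $Q=(0,\tau)\times\Omega$. Two classical theorems answer it in special cases.

**Theorem 1** (see Stein [12], Lamberton [13]). *Let $A$ be linear, self-adjoint, and nonnegative, with $e^{-tA}$ contractive in $L^1$ and $L^\infty$, and let $1<p<\infty$. Then $t\|Ae^{-tA}x\|_p\le C\|x\|_p$, and the solution of (7) with $x=0$ satisfies $\|u'\|_{L^p(Q)}\le C\|g\|_{L^p(Q)}$.*

**Theorem 2** (see Brézis [14, Chapter III]). *Let $A=\partial E$, where $E$ is proper, convex, lower semicontinuous, and minimal at $0$. Then the solutions of (7) satisfy $t\|u'(t)\|_2\le\|x\|_2$ if $g=0$, and $\|u'\|_{L^2(Q)}\le\|g\|_{L^2(Q)}$ if $x=0$.*

Theorem 1 and its discrete versions [15] rest on complex interpolation and transference, which use linearity. Theorem 2 rests on an energy identity, which uses $p=2$. For nonlinear operators that are homogeneous of a positive degree different from one, Bénilan and Crandall [16] obtained the smoothing estimate in all the norms in which the flow is nonexpansive. For the parabolic $r$-Laplace equation, maximal regularity with square integrable data is studied in [17]. We know of no earlier general maximal regularity theorem for nonlinear operators with spatial exponent $p\ne2$.

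In this paper we prove both conclusions of Theorem 1 for every $K$-admissible operator with a zero, and add a weak-type estimate at $p=1$ (Theorem 6 and Corollary 7). We then transfer the $L^p$ estimates to Mann iterations of $(1,\infty)$-nonexpansive mappings $T$ with a fixed point and with $I-T$ sectorial (Theorem 10). Theorem 12 answers the question above in $L^p$, $1<p<\infty$, for data in this class, when $S_n$ and $\gamma_n/\delta_n$ do not depend on $n$.

## 2. Preliminaries

We collect three lemmas. For $\lambda>0$, put $\chi_\lambda(s)=\max\{-\lambda,\min\{s,\lambda\}\}$. By Fatou's lemma along a subsequence, bounds on $\|v\|_r$ and on the measure of $\{|v|>\lambda\}$ are preserved under $L^2$ limits. We use this fact repeatedly.

**Lemma 3.** (i) *A $(1,\infty)$-nonexpansive mapping is nonexpansive for every $\|\cdot\|_r$, $1\le r\le\infty$. This class is closed under compositions, convex combinations, and pointwise $L^2$ limits.*

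(ii) *If $T$ is $(1,\infty)$-nonexpansive and $I-T$ is $K$-sectorial, then $I-T$ is $K$-admissible.*

(iii) *If $A$ is $K$-admissible, then $A_\sigma=(I-R_\sigma)/\sigma$ is $K$-sectorial.*

*Proof.* (i) Comparing $Tx$ and $Ty$ with $T(y+\chi_\lambda(x-y))$ gives
$$\int(|Tx-Ty|-\lambda)_+\,dm\le\int(|x-y|-\lambda)_+\,dm.$$
For $1<r<\infty$, multiply by $r(r-1)\lambda^{r-2}$ and integrate in $\lambda$. The closure properties are immediate.

(ii) The operator $I-T$ is continuous and monotone, hence maximal monotone. Its resolvent is the pointwise limit of the mappings $V_0=I$, $V_{j+1}=(I+\sigma TV_j)/(1+\sigma)$. Apply (i).

(iii) Add to (1) the inequality $\sigma\langle\eta-\xi,\zeta-\xi\rangle\le K\sigma(\|\eta-\xi\|_2^2+\|\zeta-\xi\|_2^2)$. The result is (1) for $A_\sigma$ at the points $x+\sigma\xi$, $y+\sigma\eta$, and $v+\sigma\zeta$. □

The next criterion comes from the theory of completely accretive operators and nonlinear Dirichlet forms.

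**Lemma 4** (cf. [18, 19]). *Let $E:L^2\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. Suppose that*
$$E(x-\chi_\lambda(x-y))+E(y+\chi_\lambda(x-y))\le E(x)+E(y)\tag{8}$$
*for all $x,y\in L^2$ and $\lambda>0$. Then $\partial E$ is $1$-admissible.*

*Proof.* Let $\xi\in\partial E(x)$ and $\eta\in\partial E(y)$. Put $v=\chi_\lambda(x-y)$ and $w=x-y-v$. Since $x-v=y+w$ and $y+v=x-w$, the subgradient inequalities and (8) give $\langle\xi-\eta,v\rangle\ge0$ and $\langle\xi-\eta,w\rangle\ge0$.

Put $d=x-y+\sigma(\xi-\eta)$. Then $\langle x-y,v\rangle\le\lambda\|d\|_1$. Dividing by $\lambda$ and letting $\lambda\to0$ yields $\|x-y\|_1\le\|d\|_1$. If $\lambda>\|d\|_\infty$, then $\|w\|_2^2\le\langle x-y-d,w\rangle\le0$. Hence $\|x-y\|_\infty\le\|d\|_\infty$. □

Our main tool is a dimension-free estimate for linear equations with time-dependent coefficients. Deriving such estimates from the decay of a convex function of two solutions is the heat-flow method; see, for example, [20].

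**Lemma 5.** *Let $\Omega=\{1,\dots,N\}$ with masses $m_i>0$, let $c>0$, and let $q=2k$ with $k$ a positive odd integer. Let $L(s)=c(I-P(s))$, $s\ge0$, be a continuous family of matrices such that $P(s)$ is contractive in $L^1$ and $L^\infty$ and*
$$|\langle L(s)w,v\rangle|\le K\big(\langle L(s)w,w\rangle+\langle L(s)v,v\rangle\big),\qquad\forall v,w.\tag{9}$$
*If $h'=-L(s)h$ and $w'=-L(s)w$, then*
$$\int_0^\infty|\langle Lw,h^{q-1}\rangle|\,ds\le C_qK\,\|w(0)\|_q\|h(0)\|_q^{q-1},\tag{10}$$
*where powers are pointwise and $C_q$ depends only on $q$.*

*Proof.* Fix $s$. For $i,j\ge1$, put $\kappa_{ij}=cm_i|P_{ij}|$, and choose $\varepsilon_{ij}=\pm1$ with $P_{ij}=\varepsilon_{ij}|P_{ij}|$. Add an index $0$, at which all vectors are given the value $0$. Put
$$\kappa_{i0}=cm_i-\sum_{j\ge1}\kappa_{ij},\qquad\kappa_{0j}=cm_j-\sum_{i\ge1}\kappa_{ij},\qquad\kappa_{00}=0,$$
and let $\varepsilon_{ij}=1$ if $ij=0$. The two contractivity assumptions say that these weights are nonnegative. With sums over $0\le i,j\le N$, we have, for all vectors $v,w,\phi$,
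$$\langle Lw,v\rangle=\sum\kappa_{ij}v_i(w_i-\varepsilon_{ij}w_j),\qquad\sum\kappa_{ij}(\phi_i-\phi_j)=0.\tag{11}$$
In particular,
$$\langle Lv,v\rangle=\tfrac12\sum\kappa_{ij}(v_i-\varepsilon_{ij}v_j)^2.\tag{12}$$

In the term with indices $(i,j)$, write $a=(a_1,a_2)=(h_i,w_i)$ and $\bar a=(\bar a_1,\bar a_2)=\varepsilon_{ij}(h_j,w_j)$. Define
$$\mathcal D=\sum\kappa_{ij}|a-\bar a|^2(|a|+|\bar a|)^{q-2}.$$
Let $\Psi(a)=|a|^q$ on $\mathbb R^2$. Since $\Psi$ is even, (11) gives
$$-\frac d{ds}\int\Psi(h,w)\,dm=\sum\kappa_{ij}\big[\Psi(\bar a)-\Psi(a)-\nabla\Psi(a)\cdot(\bar a-a)\big].$$
By Taylor's formula, the bracket is at least
$$q|a-\bar a|^2\int_0^1(1-t)|a+t(\bar a-a)|^{q-2}dt.$$
The integral is continuous, homogeneous of degree $q-2$, and positive for $(a,\bar a)\ne0$. Hence, for some $c_q>0$,
$$-\frac d{ds}\int\Psi(h,w)\,dm\ge c_q\mathcal D.\tag{13}$$

Next, we bound the integrand of (10) by $\mathcal D$. The polynomials $a_1^k$ and $a_1^{k-1}a_2$ are odd and homogeneous of degree $k$. Therefore (9), (12), and the mean value theorem give
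$$|\langle L(h^{k-1}w),h^k\rangle|\le C_qK\mathcal D.\tag{14}$$
From (11) we also have the three identities
$$\begin{aligned}\langle Lw,h^{2k-1}\rangle&=\sum\kappa_{ij}\,a_1^{2k-1}(a_2-\bar a_2),\\ \langle L(h^{k-1}w),h^k\rangle&=\sum\kappa_{ij}\,a_1^k(a_1^{k-1}a_2-\bar a_1^{k-1}\bar a_2),\\ 0&=\sum\kappa_{ij}\,(a_1^{2k-1}a_2-\bar a_1^{2k-1}\bar a_2).\end{aligned}$$
Multiply them by $k$, $-(2k-1)$, and $k-1$, respectively, and add. The terms containing $a_2$ cancel, and we obtain
$$k\langle Lw,h^{2k-1}\rangle-(2k-1)\langle L(h^{k-1}w),h^k\rangle=\sum\kappa_{ij}\,\bar a_2\,\pi(a_1,\bar a_1),\tag{15}$$
where
$$\pi(x,y)=(2k-1)x^ky^{k-1}-kx^{2k-1}-(k-1)y^{2k-1}.$$
Both $\pi$ and $\partial_y\pi$ vanish on $y=x$. Thus $\pi=0$ if $k=1$, and otherwise $\pi$ is $(x-y)^2$ times a homogeneous polynomial of degree $2k-3$. So the right side of (15) is at most $C_q\mathcal D$ in absolute value.

Together with (14), this gives $|\langle Lw,h^{q-1}\rangle|\le C_qK\mathcal D$. By homogeneity we may assume that $\|h(0)\|_q=\|w(0)\|_q=1$. Then $\int\Psi(h(0),w(0))\,dm\le2^k$, and (10) follows by integrating (13). □

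## 3. Nonlinear Flows and Their Regularity Estimates

In this section, $|\cdot|$ applied to a subset of $Q$ denotes its product measure. A strong solution of (7) is a function $u\in W^{1,2}(0,\tau;L^2)$ with $u(0)=x$ that satisfies the inclusion almost everywhere.

**Theorem 6.** *Let $A$ be $K$-admissible, $0\in Az$, and $\xi\in Ax$. Let $0<\tau<\infty$ and $g\in L^2(Q)$. Then (7) has a unique strong solution $u$, and the following statements hold.*

(I) *If $1<p<\infty$, $g\in L^p(Q)$, and $x-z,\xi\in L^p$, then*
$$\|u'\|_{L^p(Q)}^p\le M\big(\|g\|_{L^p(Q)}^p+\|x-z\|_p\|\xi\|_p^{p-1}\big),\tag{16}$$
*where $M$ depends only on $p$ and $K$.*

(II) *If $x=z$ and $g\in L^1(Q)$, then*
$$\lambda\,\big|\{|u'|>\lambda\}\big|\le M_1\|g\|_{L^1(Q)},\qquad\forall\lambda>0,\tag{17}$$
*where $M_1$ depends only on $K$.*

*Proof.* Uniqueness follows from monotonicity. After a translation, $z=0$. In Steps 1–3 we assume that $x=0$. For $0<\delta<\tau$, put
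$$\partial_\delta u(t)=\frac{u(t+\delta)-u(t)}\delta\quad(t<\tau-\delta),$$
and $\partial_\delta u(t)=0$ otherwise. We shall prove, uniformly in $\delta$, that
$$\|\partial_\delta u\|_{L^p(Q)}\le M_p\|g\|_{L^p(Q)},\qquad\lambda\,\big|\{|\partial_\delta u|>\lambda\}\big|\le M_1\|g\|_{L^1(Q)}.\tag{18}$$

In Steps 1 and 2 we suppose that $\Omega$ is finite and that $A=c(I-T)$, where $c>0$ and $T$ is a smooth $(1,\infty)$-nonexpansive mapping with $T0=0$. Every matrix $DT(y)$ is then contractive in $L^1$ and $L^\infty$. Applying (1) to the points $y$, $y+\varepsilon w$, $y\pm\varepsilon v$ and letting $\varepsilon\to0$, we see that $DA(y)$ satisfies (9).

*Step 1: the exponents $q=2,6,10,\dots$* Let $\Phi_s$ be the flow of $y'=-Ay$. For almost every $t$, define
$$L_t(s)=DA(\Phi_su(t)),\qquad h_t(s)=A\Phi_su(t),\qquad w_t(s)=D\Phi_s(u(t))\,g(t).$$
As functions of $s$, both $h_t$ and $w_t$ solve $v'=-L_t(s)v$. Their initial values are $Au(t)$ and $g(t)$. In particular, $h_t(s)=D\Phi_s(u(t))Au(t)$.

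We use the nonlinear variation of constants of Alekseev [21]. Fix $r\in(0,\tau)$, and put $y(t)=\Phi_{r-t}u(t)$ for $0\le t\le r$. Then $y(0)=0$, $y(r)=u(r)$, and
$$y'(t)=D\Phi_{r-t}(u(t))\big(Au(t)+u'(t)\big)=w_t(r-t).$$
Integrating the derivative of $\|Ay(t)\|_q^q$ gives
$$\|Au(r)\|_q^q=q\int_0^r\big\langle L_tw_t,h_t^{q-1}\big\rangle(r-t)\,dt.$$
Now integrate in $r$. By Fubini's theorem and Lemma 5,
$$\int_0^\tau\|Au(r)\|_q^q\,dr\le qC_qK\int_0^\tau\|g(t)\|_q\|Au(t)\|_q^{q-1}dt.$$
The left side is finite because $Au$ is continuous. Hölder's inequality and $u'=g-Au$ yield
$$\|u'\|_{L^q(Q)}\le N_q\|g\|_{L^q(Q)},\qquad N_q=1+qC_qK.\tag{19}$$

*Step 2: all exponents, and the weak type.* Fix $q$ as in Step 1 and $\lambda>0$. We first construct a Lipschitz function $v$ and a function $\phi$ such that
$$v'+Av=\phi,\quad v(0)=0,\quad|\phi|\le\lambda,\quad\phi=\lambda\operatorname{sign}(u-v)\ \text{ on }\{u\ne v\}.\tag{20}$$
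Solve $v_j'+Av_j=\chi_\lambda(j(u-v_j))$ with $v_j(0)=0$. The right sides are uniformly bounded, so the $v_j$ are uniformly Lipschitz. Along a subsequence, $v_j\to v$ uniformly and the right sides converge weak\* to some $\phi$. At each point where $u\ne v$, they are eventually equal to $\lambda\operatorname{sign}(u-v)$. This proves (20).

Put $\omega=(\phi/\lambda)^{q-1}$. Then $|\omega|\le1$, and $\omega=\operatorname{sign}(u-v)$ on $\{u\ne v\}$. Since $(u-v)'=0$ almost everywhere on $\{u=v\}$, we have
$$\langle(u-v)',\omega\rangle=\frac d{dt}\|u-v\|_1.$$
Moreover,
$$\langle Au-Av,\omega\rangle\ge c\big(\|u-v\|_1-\|Tu-Tv\|_1\big)\ge0.$$
Subtracting the equations for $u$ and $v$, we get $\int_Q(g-\phi)\omega\ge0$. Hence
$$\int_Q|\phi|^q\le\int_Q|g|\,|\phi|^{q-1}.\tag{21}$$

We have $\partial_\delta u=\partial_\delta v$ outside $\{u\ne v\}$ and one time translate of this set. Each of the two sets has measure at most $\lambda^{-q}\int_Q|\phi|^q$. By Chebyshev's inequality and (19) applied to $v$,
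$$\big|\{|\partial_\delta u|>\lambda\}\big|\le(2+N_q^q)\,\lambda^{-q}\int_Q|\phi|^q.\tag{22}$$
For $q=2$, (21) and (22) give the second inequality of (18) with $M_1=2+N_2^2$.

Given $1<p<\infty$, choose $q>p$. In (21), use $|\phi|\le\lambda$ where $|g|>\lambda$, and Young's inequality elsewhere. This gives
$$\int_Q|\phi|^q\le q\lambda^{q-1}\int_{\{|g|>\lambda\}}|g|+\int_{\{|g|\le\lambda\}}|g|^q.$$
Insert this in (22), multiply by $p\lambda^{p-1}$, and integrate in $\lambda$. We obtain the first inequality of (18) with
$$M_p^p=p\,(2+N_q^q)\Big(\frac q{p-1}+\frac1{q-p}\Big).$$
These constants do not depend on $\Omega$, $c$, or $\tau$.

*Step 3: removal of the extra assumptions.* The bounds (18) are preserved when the solutions converge in $C([0,\tau];L^2)$ and the norms of the approximating data do not exceed those of $g$.

First, let $\Omega$ be finite, with $T$ not necessarily smooth. For a mollifier $\varrho_\varepsilon$, put
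$$T^\varepsilon y=\int\big(T(y+w)-Tw\big)\varrho_\varepsilon(w)\,dw.$$
This mapping is smooth and $(1,\infty)$-nonexpansive, and $T^\varepsilon0=0$. The operator $I-T^\varepsilon$ is $K$-sectorial, because (1) is preserved by translations and averages. Since $T^\varepsilon\to T$ uniformly, Gronwall's inequality shows that the solutions converge. So (18) holds.

Next, let $\Omega$ be arbitrary, still with $A=c(I-T)$. For a finite family of disjoint sets of finite positive measure, let $\mathsf E$ be the orthogonal projection onto the span of their indicators. It is contractive in every $L^r$. On its range, $\mathsf EA=c(I-\mathsf ET)$ is $K$-sectorial, so the preceding case applies. By the density of simple functions, choose such projections with $\mathsf E_ju'\to u'$ in $L^2(Q)$. Let $u_j'+\mathsf E_jAu_j=\mathsf E_jg$ and $u_j(0)=0$. Then
$$(u_j-u)'=(\mathsf E_j-I)u'+\mathsf E_j(Au-Au_j).$$
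Gronwall's inequality gives $u_j\to u$ in $C([0,\tau];L^2)$, and (18) follows.

Finally, let $A$ be any $K$-admissible operator. By Lemma 3(iii), the preceding case applies to $u_\sigma'+A_\sigma u_\sigma=g$, $u_\sigma(0)=0$. Taking $p=2$ and $\delta\to0$ shows that $u_\sigma'$ and $A_\sigma u_\sigma$ are bounded in $L^2(Q)$. By monotonicity,
$$\tfrac12\|u_\sigma(t)-u_\nu(t)\|_2^2\le\int_0^\tau\big|\langle A_\sigma u_\sigma-A_\nu u_\nu,\ \sigma A_\sigma u_\sigma-\nu A_\nu u_\nu\rangle\big|\,ds=O(\sigma+\nu).$$
Hence, as $\sigma\to0$, $u_\sigma$ converges in $C([0,\tau];L^2)$ to some $u$. Also $u_\sigma'\rightharpoonup u'$ and $R_\sigma u_\sigma\to u$ in $L^2(Q)$. The operator induced by $A$ in $L^2(0,\tau;L^2)$ is maximal monotone, so its graph is sequentially closed for strong-weak convergence [14, Chapter II]. Thus $u$ is a strong solution, and it satisfies (18). Letting $\delta\to0$ proves (II), and (I) for $x=0$.

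*Step 4: general initial values.* For $\sigma>0$ and $-\sigma\le t\le0$, put
$$X(t)=(1+t/\sigma)(x+\sigma\xi),\qquad v(t)=R_\sigma X(t).$$
Then $v$ is Lipschitz in $L^2$, $v(-\sigma)=0$, $v(0)=x$, and $(X-v)/\sigma\in Av$. Extend $g$ to $(-\sigma,0)$ by $g=v'+(X-v)/\sigma$. By uniqueness, the strong solution on $(-\sigma,\tau)$ starting at $0$ coincides with $v$ up to time $0$. Its restriction to $(0,\tau)$ therefore solves (7).

Under the assumptions of (I), Lemma 3(i) gives $\|g(t)\|_p\le3(\|x\|_p/\sigma+\|\xi\|_p)$ for almost every $t<0$. Thus
$$\|u'\|_{L^p(Q)}^p\le M_p^p\Big(\|g\|_{L^p(Q)}^p+3^p\sigma\big(\|x\|_p/\sigma+\|\xi\|_p\big)^p\Big).$$
Take $\sigma=\|x\|_p/\|\xi\|_p$. If $x=0$ or $\xi=0$, let $\sigma\to0$ or $\sigma\to\infty$, respectively. This proves (16). □

**Corollary 7.** *Let $A$ be $K$-admissible with $0\in Az$, let $\Phi_t$ be the semigroup generated by $-A$, and let $1<p<\infty$. There is a constant $C=C(p,K)$ such that*
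$$\|\Phi_{t+\delta}x-\Phi_tx\|_p\le C\,\frac\delta t\,\|x-z\|_p,\qquad\forall x\in\overline{\operatorname{dom}A},\quad t,\delta>0.\tag{23}$$

*Proof.* The exponential formula $\Phi_tx=\lim_nR_{t/n}^nx$ [14] shows that $\Phi_t$ is nonexpansive for $\|\cdot\|_p$. We may assume that $0<D=\|x-z\|_p<\infty$. Replacing $x$ by $R_\sigma x$ and letting $\sigma\to0$ afterwards, we may also assume that $Ax$ contains an element of $L^p$.

Put $u(t)=\Phi_tx$ and $Y(t)=\int_t^\infty\|u'\|_p^p\,ds$, which is finite by (16). For almost every $t$ we have $-u'(t)\in Au(t)$. So (16), applied from time $t$, gives $Y\le MD(-Y')^{1-1/p}$. With $\vartheta=1/(p-1)$, this means that $(Y^{-\vartheta})'\ge\vartheta(MD)^{-1-\vartheta}$ as long as $Y>0$. Hence
$$Y(t)\le(MD)^p(\vartheta t)^{1-p}.$$
Since $\|u(s+\delta)-u(s)\|_p$ is nonincreasing in $s$,
$$\frac t2\|u(t+\delta)-u(t)\|_p^p\le\int_{t/2}^t\|u(s+\delta)-u(s)\|_p^p\,ds\le\delta^pY(t/2).$$
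This proves (23). □

**Corollary 8.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $1<r<\infty$. Let $j(s,\zeta)$ be a Carathéodory function, convex in $\zeta$, with $j(s,0)=0$ and $j(s,\zeta)\ge c|\zeta|^r$ for some $c>0$. Let $\psi_1\le0\le\psi_2$ be measurable obstacles, possibly infinite. Put*
$$E(x)=\int_\Omega j(s,\nabla x)\,ds\quad\text{if }x\in W_0^{1,r}\cap L^2\text{ and }\psi_1\le x\le\psi_2,$$
*and $E(x)=\infty$ otherwise. Then Theorem 6 and Corollary 7 hold for $A=\partial E$ and $z=0$, with $K=1$. In particular, for $1<p<\infty$ and $g\in L^2(Q)\cap L^p(Q)$, the solution of $u_t-\Delta_ru=g$ with zero initial and boundary values satisfies*
$$\|u_t\|_{L^p(Q)}+\|\Delta_ru\|_{L^p(Q)}\le C_p\|g\|_{L^p(Q)},$$
*where $C_p$ is independent of $r$, $d$, $\Omega$, and $\tau$.*

*Proof.* The functional $E$ is convex and minimal at $0$. It is lower semicontinuous by weak compactness in $W_0^{1,r}$. Let $E(x),E(y)<\infty$ and $v=\chi_\lambda(x-y)$. Then $x-v$ and $y+v$ lie pointwise between $x$ and $y$. At almost every point, their gradients are $\nabla x$ and $\nabla y$ in some order. So (8) holds, and Lemma 4 applies. □

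*Remark 9.* We compare these results with earlier work.

(i) Theorem 6 and Corollary 7 remove linearity from Theorem 1. Up to constants, they contain Theorem 2 for functionals satisfying (8). Corollary 7 does not require the homogeneity used in [16]. For linear operators, [13] assumes only bounded analyticity in $L^2$ in place of (1), and allows different exponents in time and space. We make no claim in that generality.

(ii) For linear operators, estimates like (17) are classically derived from heat kernel bounds [22]. No kernel or metric structure is used here.

(iii) The decomposition (20) is a nonlinear parabolic form of partial balayage [23]. The idea of using an obstacle problem in place of the Calderón–Zygmund decomposition to obtain a dimension-free weak-type bound appears, for the Riesz transforms, in [24].

(iv) The range $1<p<\infty$ of the strong maximal regularity estimate is exact. For the heat equation on $\mathbb R$, the time derivative of the kernel has $L^1$ norm $c/t$, which is not integrable. So the estimate fails for $p=1$ and, by duality, for $p=\infty$.

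## 4. Mann Iterations and Their Residual Estimates

In this section, $1<p<\infty$ is fixed. A $(1,\infty)$-nonexpansive mapping with a fixed point in $L^2\cap L^p$ maps $L^2\cap L^p$ into itself. It extends from there to a unique nonexpansive mapping of $L^p$, denoted by the same letter.

**Theorem 10.** *Let $T$ be $(1,\infty)$-nonexpansive, let $I-T$ be $K$-sectorial, and let $Tz=z\in L^2\cap L^p$. Let $0<a\le t_n\le1-a$. Given $x_0,e_n\in L^p$, define*
$$x_{n+1}=(1-t_n)x_n+t_nTx_n+e_n,\qquad\forall n\ge0.\tag{24}$$
*Then the following statements hold with a constant $C=C(p,K,a)$.*

(I) *For $1\le\ell\le N$ and $D=\max_{j\le\ell}\|x_j-z\|_p$,*
$$\sum_{n=\ell}^N\|x_n-Tx_n\|_p^p\le C\Big(\frac{D^p}{\ell^{p-1}}+\sum_{n=0}^{N-1}\|e_n\|_p^p\Big).\tag{25}$$

(II) *If all $e_n=0$, then $\|x_n-Tx_n\|_p\le C\|x_0-z\|_p/n$ for $n\ge1$.*

*Proof.* Write $\|\cdot\|=\|\cdot\|_p$ and $A=I-T$. By density, we may assume that $x_0,e_n\in L^2\cap L^p$. We may also put $e_N=0$. Define
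$$r_n=\|Ax_n\|,\qquad y_n(s)=x_n-sAx_n,\qquad\bar r_n=\|Ay_n(t_n)\|,$$
$$\mathcal R=\sum_{n=0}^Nr_n^p,\qquad\mathcal E=\sum_{n=0}^{N-1}\|e_n\|^p.$$

First, we show that for each $\eta\in(0,1)$ there is $C_\eta=C_\eta(p,a)$ such that
$$\|Ay_n(s)-Ax_n\|^p\le\eta^pr_n^p+C_\eta(r_n^p-\bar r_n^p),\qquad0\le s\le t_n.\tag{26}$$
The function $w(s)=Tx_n-Ty_n(s)$ is $r_n$-Lipschitz, $w(0)=0$, and
$$Ay_n(s)=(1-s)Ax_n+w(s).$$
Thus $\bar r_n\le r_n$ and $\|Ay_n(s)-Ax_n\|=\|w(s)-sAx_n\|\le2sr_n$. If this norm is at most $\eta r_n$, then (26) holds.

Otherwise $s>\eta/2$, and the vectors $v_1=Ax_n/r_n$ and $v_2=w(s)/(sr_n)$ lie in the unit ball at distance greater than $\eta$. Let $\delta_p$ be the modulus of convexity of $L^p$, and put $\theta=2\min\{a,\eta/2\}\delta_p(\eta)>0$. Then
$$\bar r_n\le r_n\|(1-t_n)v_1+sv_2\|+(t_n-s)r_n\le(1-\theta)r_n.$$
So $r_n^p-\bar r_n^p\ge\theta r_n^p$, and (26) holds with $C_\eta=2^p/\theta$.

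Since $r_{n+1}\le\bar r_n+2\|e_n\|$, we have $r_{n+1}^p-\bar r_n^p\le2p\,r_{n+1}^{p-1}\|e_n\|$. Hence
$$\sum_{n=0}^N(r_n^p-\bar r_n^p)\le r_0^p+2p\,\mathcal R^{1-1/p}\mathcal E^{1/p}.\tag{27}$$

Next, interpolate the iterates. For $0\le n\le N$ and $0\le s\le t_n$, put
$$u(t_0+\dots+t_{n-1}+s)=y_n(s)+\frac s{t_n}e_n.$$
On this interval, $u'=-Ax_n+e_n/t_n$, and $g=u'+Au$ satisfies
$$\|g\|\le(a^{-1}+2)\|e_n\|+\|Ay_n(s)-Ax_n\|.$$
By Lemma 3(ii), Theorem 6 applies. Together with (26) and (27), it gives
$$\mathcal R\le C_0\Big(\mathcal E+\|x_0-z\|r_0^{p-1}+\eta^p\mathcal R+C_\eta\big(r_0^p+2p\,\mathcal R^{1-1/p}\mathcal E^{1/p}\big)\Big),$$
where $C_0=C_0(p,K,a)$ does not depend on $\eta$. Choose $\eta$ with $C_0\eta^p\le1/4$. Young's inequality and $r_0\le2\|x_0-z\|$ then yield $\mathcal R\le C_1(\mathcal E+\|x_0-z\|r_0^{p-1})$. Starting the iteration at $x_j$ instead, we obtain
$$Y_j:=\sum_{n=j}^Nr_n^p\le C_1(\mathcal E+Dr_j^{p-1}),\qquad0\le j\le\ell.\tag{28}$$

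If $Y_\ell\le2C_1\mathcal E$, then (25) holds. Otherwise (28) gives $0<Y_j\le2C_1Dr_j^{p-1}$ for all $j\le\ell$. With $\vartheta=1/(p-1)$, convexity gives, for $j<\ell$,
$$Y_{j+1}^{-\vartheta}-Y_j^{-\vartheta}\ge\vartheta Y_j^{-1-\vartheta}r_j^p\ge\vartheta(2C_1D)^{-1-\vartheta}.$$
Summing over $j$, we get $Y_\ell\le(2C_1D)^p(\vartheta\ell)^{1-p}$. This proves (I).

Finally, if all $e_n=0$, then $r_n$ and $\|x_n-z\|$ are nonincreasing. So (II) follows from (I) with $N=n$ and $\ell=\lceil n/2\rceil$. □

The mappings (3) and (4) are usually not gradients, even when all the operators in them are. The next lemma shows that they still satisfy the sector condition. For a mapping $V$ of $L^2$, put
$$\widehat V=I-V,\qquad d_V(y,x)=\|y-x\|_2^2-\|Vy-Vx\|_2^2.$$
Let $\mathcal S(K)$ be the class of $(1,\infty)$-nonexpansive mappings $V$ such that
$$\langle\widehat Vy-\widehat Vx,v-x\rangle\le K\big(d_V(y,x)+d_V(v,x)\big),\qquad\forall x,y,v\in L^2.\tag{29}$$

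**Lemma 11.** (i) *If $V\in\mathcal S(K)$, then $\widehat V$ is $2K$-sectorial and $\|\widehat Vy-\widehat Vx\|_2^2\le4Kd_V(y,x)$.*

(ii) *If $V$ is $(1,\infty)$-nonexpansive and firmly nonexpansive in $L^2$, and $\widehat V$ is $K$-sectorial, then $V\in\mathcal S(K)$.*

(iii) *The class $\mathcal S(K)$ is convex and closed under pointwise $L^2$ limits. If $H,V\in\mathcal S(K)$, then $HV\in\mathcal S(3K)$.*

(iv) *Let $0<t\le b<1$ and $K'\ge\max\{5K,1/(1-b)\}$. If $H\in\mathcal S(K)$ and $V\in\mathcal S(K')$, then $tHV+(1-t)I\in\mathcal S(K')$.*

*Proof.* Parts (i) and (ii) follow from the identity
$$d_V(y,x)=2\langle\widehat Vy-\widehat Vx,y-x\rangle-\|\widehat Vy-\widehat Vx\|_2^2,$$
using (29) with $v=y$ for the second claim in (i). The first sentence of (iii) holds because $d_V(y,x)$ is concave and continuous in $V$.

For the remaining claims, fix $x$ and put
$$p_y=\widehat Vy-\widehat Vx,\qquad q_y=\widehat HVy-\widehat HVx,$$
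$$d_1=d_V(y,x)+d_V(v,x),\qquad d_2=d_H(Vy,Vx)+d_H(Vv,Vx).$$
Then $d_1+d_2=d_{HV}(y,x)+d_{HV}(v,x)$, and the left side of (29) for $HV$ equals
$$\langle p_y,v-x\rangle+\langle q_y,Vv-Vx\rangle+\langle q_y,p_v\rangle.\tag{30}$$
In (iii), the first two terms total at most $K(d_1+d_2)$. By (i), the third is at most $2K(d_1+d_2)$.

In (iv), write $p_v=(p_v+q_v)-q_v$ to get
$$\langle q_y,p_v\rangle\le\|q_y\|_2^2+\tfrac12\|q_v\|_2^2+\tfrac12\|p_v+q_v\|_2^2.$$
Thus (30) is at most $K'd_1+5Kd_2+\frac12\|p_v+q_v\|_2^2$. For $U=tHV+(1-t)I$, we have $\widehat U=t\widehat{HV}$ and
$$d_U(v,x)=t\,d_{HV}(v,x)+t(1-t)\|p_v+q_v\|_2^2,$$
and likewise with $y$ in place of $v$. Hence $U$ satisfies (29) with the constant $K'$. □

When $S_n=S$ and $\gamma_n/(\gamma_n+\delta_n)=\gamma$ for all $n$, both (5) and (6) take the form
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-t_n)x_n+t_n\big(\gamma W_nx_n+(1-\gamma)SGx_n\big).\tag{31}$$
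Here $t_n=(1-\alpha_n)(\gamma_n+\delta_n)$ for (5), and $t_n=\gamma_n+\delta_n$ for (6).

**Theorem 12.** *Let $C\subset L^2$ be nonempty, closed, and convex, and let $\Pi_C$ be the $L^2$ metric projection. Define $G$, $G_i$, and $W_n$ as in (3) and (4), with positive step sizes. Suppose that the following conditions hold:*

(i) *$y+\chi_\lambda(x-y)\in C$ for all $x,y\in C$ and $\lambda>0$;*

(ii) *for each pair $(B,\mu)$ among $(B_1,\mu_1)$, $(B_2,\mu_2)$, and $(A_i,\nu_i)$, $i\ge0$, the operator $B:L^2\to L^2$ is $K$-sectorial and $I-2\mu B$ is $(1,\infty)$-nonexpansive;*

(iii) *$S\in\mathcal S(K)$, and $S$, $G$, and all the $G_i$ have a common fixed point $z\in L^2\cap L^p$;*

(iv) *$0<\gamma<1$, $0<a\le t_n\le1-a$, and $0\le\alpha_n\le1-t_n$.*

*Let $f$ be a contraction of $L^p$ with coefficient $\rho<1$, let $x_0\in L^p$, and let $\{x_n\}$ be given by (31). Put*
$$W=\lim_nW_n,\qquad T=\gamma W+(1-\gamma)SG,\qquad D=\max\Big\{\|x_0-z\|_p,\frac{\|f(z)-z\|_p}{1-\rho}\Big\}.$$
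*Then there is $M=M(p,K,a,b)$ such that, for all $n\ge1$ and $N\ge2n$,*
$$\sum_{k=2n}^N\|x_k-Tx_k\|_p^p\le M\Big(\frac{D^p}{n^{p-1}}+\sum_{k=n}^{N-1}\|\alpha_k(f(x_k)-x_k)\|_p^p\Big).\tag{32}$$
*Moreover, the fixed points of $T$ in $L^2$ are exactly the common fixed points of $S$, $G$, and the $G_i$.*

*Proof.* By condition (i), the indicator function of $C$ satisfies (8). Lemmas 3, 4, and 11(ii) give $\Pi_C\in\mathcal S(1)$. By condition (ii), each $I-\mu B$ is the average of $I$ and a $(1,\infty)$-nonexpansive mapping. It is therefore firmly nonexpansive in $L^2$ and belongs to $\mathcal S(K)$. Consequently,
$$G_i\in\mathcal S(3K),\qquad G\in\mathcal S(9K),\qquad SG\in\mathcal S(27K).$$
Put $K'=\max\{27K,1/(1-b)\}$. Backward induction in (4) and Lemma 11(iv) show that $W_n\in\mathcal S(K')$ for every $n$.

For $r=2$ and $r=p$, (4) gives
$$\|W_{n+1}x-W_nx\|_r\le b^{n+2}\|G_{n+1}x-x\|_r\le2b^{n+2}\|x-z\|_r.\tag{33}$$
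So $W$ exists and $T\in\mathcal S(K')$. By Lemma 11(i), Theorem 10 applies to $T$.

From (31),
$$\|x_{k+1}-z\|_p\le(1-\alpha_k(1-\rho))\|x_k-z\|_p+\alpha_k\|f(z)-z\|_p.$$
Hence $\|x_k-z\|_p\le D$ for all $k$. Furthermore, (31) is (24) with
$$e_k=\alpha_k(f(x_k)-x_k)+t_k\gamma(W_kx_k-Wx_k).$$
By (33), the last term has norm at most $2Db^{k+2}/(1-b)$. The sum of the $p$th powers of these bounds over $k\ge n$ is at most a constant, depending on $p$ and $b$, times $D^pn^{1-p}$. Now apply (25), with $\ell=n$, to the iteration started at $x_n$. This proves (32).

Finally, let $Tx=x\in L^2$. Then
$$0=d_T(x,z)\ge\gamma\,d_W(x,z)+(1-\gamma)\big(d_G(x,z)+d_S(Gx,z)\big).$$
All terms on the right are nonnegative, so Lemma 11(i) gives $Wx=Gx=Sx=x$. In a strictly convex space, the $W$-mapping of a family with a common fixed point satisfies $\operatorname{Fix}(W)=\bigcap_i\operatorname{Fix}(G_i)$ [4]. The converse inclusion is clear. □

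*Remark 13.* We comment on the scope of Theorems 10 and 12.

(i) Condition (i) of Theorem 12 holds for obstacle sets, gradient constraints, cones of monotone functions, and spaces of functions measurable for a sub-$\sigma$-algebra. The projection $\Pi_C$ then extends to the sunny nonexpansive retraction of $L^p$ onto the closure of $C\cap L^p$.

(ii) Condition (ii) holds, with $K=1$ and $\mu\le1/4$, for
$$Bx(s)=\psi(s,x(s))+\int k(s,t)\,\varphi(x(s)-x(t))\,dm(t).$$
Here $\psi(s,\cdot)$ and $\varphi$ are nondecreasing and 1-Lipschitz, $\varphi$ is odd, $\psi$ is measurable with $\psi(\cdot,0)\in L^2$, and $k\ge0$ is measurable and symmetric with $\int k(s,t)\,dm(t)\le1$.

(iii) For this class of data, (32) is a quantitative counterpart of the criterion in [5, Theorem 24]. It requires no condition on the variation of $\alpha_n$ or $t_n$. For example, $\alpha_n=O(1/n)$ alone implies that the $p$-mean of the residuals over $2n\le k\le3n$ is $O(1/n)$. The range $1<p<2$ is included without strong accretivity. We do not assert these estimates for arbitrary sunny nonexpansive retractions or arbitrary accretive operators.

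(iv) The order $1/n$ in Theorem 10(II) is optimal. For $T=(1-1/(2n))I$ on $\mathbb R$, the $n$th residual is at least $|x_0|/(4n)$.

(v) The sector condition cannot be omitted. Let $T$ be the shift on $\ell^p(\mathbb Z)$ and $t_n=1/2$. The norm of the convolution operator $x_0\mapsto x_n-Tx_n$ is at least the maximum modulus of its symbol, $\max_\theta|1-e^{i\theta}|\,|\cos(\theta/2)|^n$, which has order $n^{-1/2}$.
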